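\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pauli}{\mathcal{P}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sB}{{\mathsf B}}
\newcommand{\rI}{{\mathrm I}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\title{Noisy Interactive Quantum Communication\\
with Shared Entanglement: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brassard, Nayak, Tapp, Touchette, and Unger showed that two parties who share
perfect entanglement can simulate any quantum protocol of length $N$ over a
classical channel on which an adversary alters a $1/2-\epsilon$ fraction of the
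symbols. For fixed $\epsilon>0$, the alphabet has constant size, the
communication and the entanglement are linear in $N$, and the error is
exponentially small. We give a short, self-contained proof of this theorem with
all of these guarantees. We keep their idea of teleporting the message qubit and
undoing mistaken steps. In place of tree codes and blueberry codes, each party
sends one padded linear hash of its history per turn, and the receiver acts only
when the best agreement with the received symbols goes up. The coding analysis
is a single union bound, and the quantum analysis follows the length of a single
word. As in the original, the simulator uses the protocol's unitary operators
and their inverses as black boxes, and it is not computationally efficient.
\end{abstract}

\section{Introduction}

A conversation cannot be protected from an adversary by encoding each message
separately, since she may spend her whole budget on one message.
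Schulman~\cite{Sch96} overcame this for classical protocols with \emph{tree
codes}, in which each transmitted symbol depends on everything the sender has
said so far. His simulation has constant overhead and survives a constant
fraction of errors. Braverman and Rao~\cite{BR11} raised that fraction to
$\frac14-\epsilon$. Franklin, Gelles, Ostrovsky, and Schulman~\cite{FGOS}
reached $\frac12-\epsilon$ for parties who share a secret key. They wrap the
tree code in a \emph{blueberry code}, which exposes most corruptions as
erasures. Gelles~\cite{Gel17} surveys the area.

Quantum protocols pose a further difficulty: a party cannot keep a copy of a
message in order to send it again. Brassard, Nayak, Tapp, Touchette, and
Unger~\cite{BNTTU} nevertheless obtained constant overhead at error rate
$\frac12-\epsilon$, for parties who share perfect entanglement and talk over an
adversarial classical channel. Their proof has four ingredients. These are the
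existence of tree codes with distance close to $1$, a concentration bound for
blueberry codes, a bound on decoding failures of tree codes with erasures, and a
normal form for the joint state with an associated potential function.

To our knowledge, theirs has remained the only proof of the theorem. Leung,
Nayak, Shayeghi, Touchette, Yao, and Yu~\cite{LNSTYY} (see also
Ref.~\cite{Sha20}) simulate quantum protocols without tree codes, but they
address a different question, that of approaching capacity at low noise. The
recently announced explicit tree codes~\cite{DO26,Wan26} bear only on the first
of the four ingredients.

\section{Overview of Results}

We give a new proof of the main theorem of Ref.~\cite{BNTTU}. The precise
statement, with explicit constants, is Theorem~\ref{th:main}.

\begin{theorem}[informal]
Fix $\epsilon>0$. Using $O(N)$ perfect EPR pairs and $O(N)$ classical symbols
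from an alphabet of constant size, two parties can simulate any quantum protocol
of length $N$ with error at most $2^{-N}$, even if a $\frac12-\epsilon$ fraction
of the symbols is corrupted adversarially.
\end{theorem}

The proof needs only teleportation and elementary linear algebra. Apart from
teleportation, works are cited for credit, and no result of theirs is used. The
argument has two components.

\subsection{First Component: An Agenda of Remaining Work}

The architecture of the quantum simulation is due to Ref.~\cite{BNTTU}. The
message qubit is teleported on every turn, mistakes are undone by applying
inverses, and a turn is described by one of $48$ symbols. The protocol is also
padded with idle steps that shield its output from late errors.

We change the bookkeeping. Ref.~\cite{BNTTU} records what has been done, splits
it into a correct part and an erroneous part, and weighs one against the other.
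We record what remains to be done, as a word that we call the \emph{agenda}. A
clock register in the style of Feynman~\cite{Fey86} turns all the steps of a
party into one operator. Advancing the protocol and repairing a mistake then
become the same action, namely carrying out the last letter of the agenda.

\subsection{Second Component: Decoding at Record Times}

To compute the agenda, a party needs the other's history. The sender transmits a
random linear hash of that history on each turn, under a one-time pad. The
receiver scores each candidate history by the number of received symbols it
explains, and makes a guess only when the best score sets a new record. The true
history explains every uncorrupted symbol, so the receiver abstains at most once
per corruption. The same rule lets us charge the wrong guesses to accidental
hash matches, which are rare. This one lemma (Lemma~\ref{lem:code}) replaces the
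three coding ingredients of the original proof.

The closest earlier guarantee is that of the \emph{sensitive} tree and layered
codes of Gupta and Zhang~\cite{GZ22}, which build on the list tree codes of
Braverman and Efremenko~\cite{BE14}. Those codes use no key, and they recover the
whole history at almost every uncorrupted step. Our lemma is a keyed analogue
that also bounds the wrong guesses made at corrupted steps. Covering the bad
times by disjoint intervals goes back to Schulman~\cite{Sch96} and also
underlies the erasure bound of Ref.~\cite{BNTTU}. Gelles, Moitra, and
Sahai~\cite{GMS11} take a union bound over such intervals for random codes with
seeds of linear length. Padding a hash is the authentication method of Wegman
and Carter~\cite{WC81}. Our hash is a Hankel variant of the random Toeplitz
codes of Refs.~\cite{SH11,Pud13}. We have not seen the record rule, or the count
that it permits, elsewhere.

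\subsection{Organization}

Section~\ref{sec:prel} fixes the model. Section~\ref{sec:basic} treats the
quantum part, assuming that the parties are handed guesses of each other's
histories. Section~\ref{sec:max} produces these guesses over the noisy channel
and proves the theorem.

\section{Preliminaries}
\label{sec:prel}

We write $[n]=\{1,\dots,n\}$ and $[s,t]=\{s,\dots,t\}$. The number of nonzero
entries of a vector $e$ is $\wt(e)$. Logarithms are in base $2$.

\subsection{Teleportation}

We ignore global phases throughout. The Pauli operators
$\Pauli=\{\rI,\mathrm X,\mathrm Z,\mathrm{XZ}\}$ then form a group in which each
element is its own inverse. To \emph{teleport} a qubit $C$~\cite{BBCJPW}, its
holder measures $C$ and one half of a shared EPR pair in the Bell basis. The
outcome names an operator $Q\in\Pauli$, and it is uniform whatever the state.
If we rename the other half of the pair $C$, the effect on the joint state is
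exactly that $Q$ is applied to $C$ and that $C$ changes hands. No message is
needed for this to happen, but only the sender knows $Q$.

By measuring both halves of an EPR pair in the standard basis, the parties
obtain a common uniform bit that is independent of all other systems.

\subsection{Quantum Communication Model}

We use the models of Ref.~\cite{BNTTU}.

\paragraph{Noiseless model.}
Alice holds a register $A$ and Bob a register $B$. They pass a qubit $C$ back
and forth, starting with Alice. A protocol $\Pi$ of even length $N\ge2$ is a
sequence of unitary operators $U_1,\dots,U_{N+1}$, acting on $AC$ for odd
indices and on $BC$ for even indices. Put $U=U_{N+1}\cdots U_1$. The input is an
arbitrary state of $ABCER$, where $E$ belongs to the adversary Eve and $R$ is a
reference system. We also write $\Pi$ for the channel from $ABCE$ to $ABC$ that
applies $U$ and discards $E$.

\paragraph{Shared entanglement model.}
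Alice and Bob share perfect EPR pairs. They alternately send classical symbols
from an alphabet of size $q$, for a total of $N'$ symbols. Eve reads each
symbol, applies any quantum instrument to her workspace (which contains $E$),
and decides which symbol is delivered. She has \emph{error rate} at most
$\delta$ if she changes at most $\delta N'$ symbols in every execution, whatever
symbols are sent.

A \emph{universal simulator} for length $N$ is a protocol in this model that
depends on $\Pi$ only through black-box calls to the operators $U_j^{\pm1}$,
each made by the party who owns $U_j$. Its \emph{communication rate} is
$R_{\mathrm C}=N/(N'\log q)$. Its \emph{entanglement consumption rate}
$R_{\mathrm E}$ is the number of EPR pairs used, divided by $N'$. Its
\emph{error} against Eve is the diamond-norm distance between $\Pi$ and the
channel from $ABCE$ to the simulator's output registers. Equivalently, it is the
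largest trace-norm distance between the real and ideal outputs, with $R$
included, over all pure inputs.

\section{Basic Simulation Protocol}
\label{sec:basic}

\subsection{Result}

The basic protocol has $n$ \emph{rounds}, each consisting of a \emph{turn} of
Alice followed by a turn of Bob. A turn uses one EPR pair and is described by a
\emph{move} from a set $\Sigma$ of size $48$. The \emph{history} of a party is
the list of its moves so far.

For now there is no channel. Before each turn, the party about to play is handed
either a blank $\perp$ or a guess of the other's history, that is, a string over
$\Sigma$ of the appropriate length. This advice may be any function of the
earlier moves. We call the turn \emph{blank}, \emph{right}, or \emph{wrong} when
the advice is $\perp$, the true history, or another string, respectively. A
round is \emph{good} if both of its turns are right.

\begin{proposition}
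\label{prop:basic}
Let $\ket{\psi}$ be a pure state of $ABC$ and an arbitrary further register
$R'$. Consider an execution of the protocol below on $\ket\psi$ with at most $N$
wrong turns and at least $4N$ good rounds. At its end, the output registers and
$R'$ are exactly in the state $U\ket{\psi}$.
\end{proposition}

\subsection{Description of the Simulator}

\paragraph{One operator per party.}
Alice prepares an extra qubit $\tilde C$ in state $\ket0$. The output registers
are $AB\tilde C$. Let $W_j=U_j$ for $j\le N$, let $W_{N+1}$ be $U_{N+1}$
followed by a swap of $C$ and $\tilde C$, and let $W_j=\rI$ for $j>N+1$. Each
party has its own counter modulo $4N$, initially $0$. Define
\[
  V_\sA=\sum_{j=0}^{4N-1}\kb{j+1}{j}\otimes W_{2j+1},
  \qquad
  V_\sB=\sum_{j=0}^{4N-1}\kb{j+1}{j}\otimes W_{2j+2},
\]
where the first factor acts on Alice's counter and on Bob's counter,
respectively. We call $V_\sA^{\pm1}$ Alice's \emph{letters} and $V_\sB^{\pm1}$
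Bob's. The counters always hold basis states, so the party holding $C$ can apply
either of its letters with at most one black-box call.

Let $\ket{\psi_0}$ be $\ket\psi$ together with $\tilde C$ and the counters. Our
target is
\[
  \ket{\tau}=(V_\sB V_\sA)^{2N}\ket{\psi_0}.
\]
In this state, $AB\tilde CR'$ holds $U\ket\psi$ and both counters read $2N$.

\paragraph{Moves.}
On its turn, a party applies some $P\in\Pauli$ to $C$. It then applies $V^d$,
where $V$ is its own operator $V_\sA$ or $V_\sB$ and $d\in\{-1,0,1\}$. Finally,
it teleports $C$ and obtains an outcome $Q$. The move is the triple
$(P,d,Q)\in\Sigma=\Pauli\times\{-1,0,1\}\times\Pauli$, and its effect on the
joint state is $QV^dP$.

\paragraph{The agenda.}
The agenda is a formal word
\[
  w=P_0\,L_1P_1\,L_2P_2\cdots L_\ell P_\ell ,
\]
in which the $P_i$ are Pauli operators on $C$ and the $L_i$ are letters. Its
\emph{length} is $\ell$. It starts as $(V_\sB V_\sA)^{2N}$ with every
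$P_i=\rI$, so its initial length is $4N$. Each Pauli operator or letter applied
to the joint state, teleportation outcomes included, updates it as follows.
\begin{itemize}
\item For a Pauli operator $P$, replace $P_\ell$ by the product $P_\ell P$.
\item For a letter $L$, delete $L_\ell P_\ell$ if $\ell\ge1$, $L_\ell=L$, and
  $P_\ell=\rI$. Otherwise, append $L^{-1}\,\rI$.
\end{itemize}
Read as an operator, $w$ is in each case multiplied on the right by the inverse
of what was applied. Hence, at all times,
\begin{equation}
\label{eq:inv}
  \text{the joint state is } w^{-1}\ket\tau .
\end{equation}
The rules are purely formal, so the agenda can be computed from the two
histories alone.

\paragraph{Choosing the next step.}
A party that is handed $\perp$ takes $P=\rI$ and $d=0$. A party that is handed a
guess computes an agenda from that guess and its own history, and takes
$P=P_\ell$. If $\ell\ge1$ and $L_\ell$ is one of its own letters, it chooses $d$
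so as to apply $L_\ell$. Otherwise it takes $d=0$.

\subsection{Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We follow the length of the true agenda. A blank turn does not change it, and a
wrong turn increases it by at most one. A right turn deletes the last letter if
that letter belongs to the party playing, and otherwise leaves the sequence of
letters as it is. A good round that begins with positive length therefore
shortens the agenda: either Alice deletes the last letter, or it is Bob's and is
still last when he plays.

It follows that the final length is at most $N$. If the length is ever zero,
this holds because only wrong turns increase it. If it is never zero, every good
round shortens the agenda, and the final length is at most $4N-4N+N$.

By~\eqref{eq:inv}, the final state is thus obtained from $\ket\tau$ by applying
Pauli operators on $C$ and at most $N$ letters. As these are applied, the
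counters start from $2N$ and stay within $[N,3N]$. Each letter therefore invokes
some $W_j^{\pm1}$ with $j\ge2N+1>N+1$, which is the identity. So
$AB\tilde CR'$ holds $U\ket\psi$, as it does in $\ket\tau$.
\end{proof}

\section{Tolerating Maximal Error Rates}
\label{sec:max}

We now prove the theorem in full.

\begin{theorem}
\label{th:main}
Let $0<\epsilon<\frac12$, and put $K=\lceil3/\epsilon\rceil$ and $k=16K+4$. For
every even $N\ge2$, the shared entanglement model admits a universal simulator
for protocols of length $N$ with parameters
\[
  N'=2KN,\qquad q=2^k,\qquad R_{\mathrm C}=\frac1{2Kk},\qquad
  R_{\mathrm E}=3k+1 .
\]
Its error is at most $2^{-N}$ for every such protocol and every adversary of
error rate at most $\frac12-\epsilon$.
\end{theorem}

\subsection{Description of the Simulation}

Let $n=KN$, and let $\F$ be the field with $q=2^k$ elements. Fix an additive
subgroup $G\subseteq\F$ of order $64$, and identify $\Sigma$ with a subset of
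$G$.

\paragraph{Encoding.}
A \emph{key} is a vector $r\in\F^{2n}$. For $t\in[n]$, the hash of a history of
length $t$ is
\[
  h_r(x_1\cdots x_t)=\sum_{j=1}^t r_{t+j}\,x_j .
\]

\paragraph{Decoding.}
Suppose that $y_1,\dots,y_t\in\F$ have been received. A string $x\in\Sigma^t$
\emph{matches} at time $i\le t$ if $h_r(x_1\cdots x_i)=y_i$. Let $M_t$ be the
largest number of matches of any $x\in\Sigma^t$, and let $M_0=0$. Extending a
string loses no match, and removing its last symbol loses at most one. Hence
$M_t-M_{t-1}\in\{0,1\}$. At time $t$ the decoder outputs
\[
  \begin{cases}
    \text{the lexicographically first $x\in\Sigma^t$ with $M_t$ matches}
      & \text{if } M_t>M_{t-1},\\
    \perp & \text{otherwise.}
  \end{cases}
\]

\paragraph{Summary of protocol.}
By measuring EPR pairs, Alice and Bob obtain one uniform key for each direction
and one uniform \emph{pad} in $\F$ for each of the $2n$ transmissions. They then
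run $n$ rounds of the basic protocol. On each turn, the party playing does the
following.
\begin{enumerate}
\item It subtracts the pad from the symbol just received, feeds the result to
  its decoder, and takes the decoder's output as advice. (On Alice's first turn,
  the advice is the empty history, which is right.)
\item It makes its move as in Section~\ref{sec:basic}.
\item It sends the hash of its updated history plus the next pad.
\end{enumerate}
This takes $N'=2n$ symbols. It uses $2n$ EPR pairs for teleportation, $4nk$ for
the keys, and $2nk$ for the pads. The rates are therefore as stated.

\subsection{Analysis}

We first consider one direction of the channel under a fixed pattern of additive
errors.

\begin{lemma}
\label{lem:code}
Fix $e\in\F^n$ and an integer $m\ge1$. All but a fraction at most
$2^{8n}q^{-m}$ of the keys $r$ have the following property. For every
$a\in\Sigma^n$, if the decoder receives $y_t=h_r(a_1\cdots a_t)+e_t$ for
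$t\in[n]$, then
\begin{enumerate}
\item[(i)] it outputs $\perp$ at most $\wt(e)$ times, and
\item[(ii)] at fewer than $m$ times $t$ does it output a guess other than
  $a_1\cdots a_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The decoder makes exactly $M_t-M_{s-1}$ guesses during an interval $[s,t]$. In
particular, it makes $M_n$ guesses in all. Since $a$ matches whenever $e_t=0$,
we have $M_n\ge n-\wt(e)$. This proves (i) for every key.

Now suppose that (ii) fails for the key $r$ and some $a$. Let $x$ be the last
wrong guess, made at time $t$, and let $s$ be the first position with
$x_s\ne a_s$. The string $x$ has $M_t$ matches, of which at most $M_{s-1}$ come
before time $s$. Therefore
\begin{equation}
\label{eq:charge}
  \#\{\text{matches of $x$ in }[s,t]\}\ \ge\ M_t-M_{s-1}
  \ =\ \#\{\text{guesses made in }[s,t]\}.
\end{equation}
Put $s$ in a set $S$, put the times in $[s,t]$ at which $x$ matches in a set
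$T$, and let $z_j=x_j-a_j$ for $j\in[s,t]$. Repeat with the last wrong guess
made before time $s$, and continue until there is none. Set the remaining
entries of $z\in G^n$ to zero.

The intervals so obtained are disjoint and cover the times of all wrong guesses.
Thus $|T|\ge m$ by~\eqref{eq:charge}. For $i\in T$, let $s(i)$ be the largest
element of $S$ that is at most $i$. This is the left end of the interval that
contains $i$, so $z_{s(i)}\ne0$. The guess that defined this interval agrees
with $a$ before position $s(i)$ and matches at time $i$. By linearity of the
hash,
\begin{equation}
\label{eq:system}
  \sum_{j=s(i)}^{i} r_{i+j}\,z_j=e_i\qquad\text{for all } i\in T.
\end{equation}

View~\eqref{eq:system} as a linear system in the unknown $r$. As $e$ is fixed,
the system is determined by the triple $(z,S,T)$, without reference to $a$.
There are at most $64^n\cdot2^n\cdot2^n=2^{8n}$ such triples. In equation $i$,
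the first unknown with a nonzero coefficient is $r_{i+s(i)}$. The index $i+s(i)$
is strictly increasing in $i$, because $s(i)$ is nondecreasing. The system is
therefore in echelon form, and a fraction $q^{-|T|}\le q^{-m}$ of the keys
satisfies it. Every key for which (ii) fails satisfies one of these systems, so
the union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a protocol, an adversary, and a pure input $\ket\phi$ on $ABCER$.

\emph{The errors are independent of the keys.}
Consider a transmission with hash value $f$ and pad $p$. Eve sees $f+p$ and adds
some $\eta\in\F$ to it, and the receiver is left with $f+\eta$. The pad is
uniform, independent of $f$ and of everything that came before, and never used
again. We therefore get the same process if we show Eve a fresh uniform symbol,
note the difference $\eta$ that she adds to it, and give $f+\eta$ to the
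receiver.

In this description Eve receives nothing from Alice and Bob, and she acts on
registers disjoint from theirs. So we may carry out all of her operations first,
before the keys are drawn. With some probability $\pi_e$, they produce the error
pattern $e=(e^\sA,e^\sB)\in\F^n\times\F^n$, with one vector for each direction,
and leave $ABCR$ in a state $\rho_e$. Since Eve acts only on her own registers
and respects her error rate,
\[
  \sum_e\pi_e\,\rho_e=\Tr_E\kb\phi\phi
  \qquad\text{and}\qquad
  \wt(e^\sA)+\wt(e^\sB)\le(1-2\epsilon)n \quad\text{whenever } \pi_e>0 .
\]

\emph{For each error pattern, almost all keys succeed.}
Fix such an $e$, and apply Lemma~\ref{lem:code} to each direction with $m=N/2$.
Both keys have the property in the lemma, except with probability at most
\[
  2\cdot2^{8KN}\cdot2^{-(16K+4)N/2}=2^{1-2N}.
\]
Fix two keys that have it. The advice is now a function of the earlier moves.
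The property holds for all histories, so it applies to those that actually
arise, however they depend on the keys and on the teleportation outcomes. Every
execution therefore has at most $(1-2\epsilon)n$ blank turns and at most $N$
wrong turns. Each of these spoils at most one round, so the number of good
rounds is at least
\[
  n-(1-2\epsilon)n-N=2\epsilon KN-N\ge4N .
\]
By Proposition~\ref{prop:basic}, applied to a purification of $\rho_e$, the
output registers and $R$ end exactly in the state $U\rho_eU^\dagger$.

\emph{Averaging.}
Conditioned on $e$ alone, the output is thus within $2\cdot2^{1-2N}\le2^{-N}$ of
$U\rho_eU^\dagger$ in trace norm. By convexity, the actual output is within
$2^{-N}$ of
$\sum_e\pi_e\,U\rho_eU^\dagger=U(\Tr_E\kb\phi\phi)U^\dagger$, which is the
output of $\Pi$.
\end{proof}

\section{Conclusion: Discussion and Open Questions}

The threshold $\frac12$ has a direct explanation in this proof. There are no
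more blank turns than corruptions, and a blank turn spoils at most one round of
two transmissions. Wrong turns can be made rare at any error rate. In a separate
theorem, Ref.~\cite{BNTTU} shows that error rate $\frac12$ cannot be tolerated
when the speaking order is fixed, since Eve can then overwrite everything that
one party sends.

Our simulator shares two limitations with the original one. Its decoder searches
over exponentially many histories, and its alphabet has size
$2^{\Theta(1/\epsilon)}$. Is there an equally simple code that satisfies
Lemma~\ref{lem:code} and can be decoded in polynomial time? Can an argument of
this length give an alphabet of size polynomial in $1/\epsilon$?

\end{document}
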